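# The cost of keeping an asymmetric traveling salesman tour close to the optimal assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an $n\times n$ matrix of independent uniform $[0,1]$ costs, we ask how cheap a tour can be if it differs from the optimal assignment in at most $k$ edges. For $\ln^2n\ll k\ll\ln^4n$, the best such tour exceeds the assignment optimum by $(\frac3{32}+o(1))\ln^4n/(kn)$, with high probability. The excess is $O(1/n)$ in probability if and only if $k=\Omega(\ln^4n)$. For $k\sim\alpha\ln n$ with $\alpha>1$ fixed, it is $n^{-1+1/(2\alpha)+o(1)}$ with high probability. We also show that the $O(\ln^2n/n)$ error bound of Frieze and Sorkin has the best possible order among heuristics that, like theirs, change $O(\ln^2n)$ edges.

## 1 Introduction

Let $C=(C(i,j))$ be an $n\times n$ matrix, and give a permutation $\sigma$ of $[n]$ the cost $\sum_iC(i,\sigma(i))$. The Assignment Problem asks for the cheapest permutation $\pi$, whose cost we write as $AP(C)$. The Asymmetric Traveling Salesman Problem asks for the cheapest *tour*, that is, the cheapest permutation with a single cycle. Its cost is $ATSP(C)$. We take the entries of $C$ to be independent and uniform on $[0,1]$. Then $\pi$ is a uniformly random permutation with about $\ln n$ cycles, which we call *subtours*.

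Karp [6] showed that the subtours can be patched into a tour at expected extra cost $o(1)$, changing two edges per patch. Karp and Steele [7] and Dyer and Frieze [4] reduced the error. Frieze and Sorkin [5] brought it down to $O(\ln^2n/n)$ whp (with probability tending to 1), by a heuristic that changes $O(\ln^2n)$ edges. They also proved that $\mathbf E(ATSP-AP)=\Omega(1/n)$. Recently D'Ambrosio [2] gave an exact algorithm with polynomial expected running time.

The improvement from [6] to [5] was obtained by giving up more of the optimal assignment. How much has to be given up? Let $ATSP_k(C)$ be the least cost of a tour $\sigma$ with $|\{i:\sigma(i)\ne\pi(i)\}|\le k$, or $\infty$ if there is none, and put
$$G_k=n\,\bigl(ATSP_k(C)-AP(C)\bigr).$$
Thus $G_k/n$ is the least error of any patching heuristic that makes at most $k$ changes, whatever its running time. Aldous and Percus [1] studied the cost of forcing a solution away from an optimum. We know of no earlier study of the cost of forcing a tour to stay near one. Our first theorem determines it asymptotically.

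**Theorem 1** *If $k/\ln^2n\to\infty$ and $k/\ln^4n\to0$, then whp*
$$G_k=\Bigl(\frac3{32}+o(1)\Bigr)\frac{\ln^4n}{k}.$$

The next theorem says how many changes are needed for an error of order $1/n$.

**Theorem 2** *The sequence $G_{k(n)}$ is bounded in probability if and only if $\liminf k(n)/\ln^4n>0$.*

A lower bound with a smaller constant holds for all smaller $k$ as well.

**Theorem 3** *If $1\le k\le\ln^4n$, then whp $G_k\ge(\frac1{16}-o(1))\ln^4n/k$.*

So every heuristic that changes $O(\ln^2n)$ edges has error $\Omega(\ln^2n/n)$ whp. In particular, the analysis of the heuristic in [5] is tight up to a constant factor.

Every subtour must lose an edge, so whp $G_k=\infty$ for $k\le(1-\varepsilon)\ln n$. Our last theorem begins just above this threshold.

**Theorem 4** *If $\liminf k/\ln n>1$ and $k=o(\ln^2n/\ln\ln n)$, then whp*
$$\ln G_k=(1+o(1))\frac{\ln^2n}{2k}.$$

For example, with the roughly $2\ln n$ changes that Karp's method allows itself, the least possible error is $n^{-3/4+o(1)}$. Between the ranges of Theorems 4 and 1 we do not determine sharp asymptotics.

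Informally, the constant in Theorem 1 arises as follows. To hit a subtour of length $\ell$ one needs about $n/\ell$ candidate paths, and the product of these numbers over all subtours is about $\exp(\frac12\ln^2n)$. The number of alternating paths from a vertex with $k$ new edges and reduced cost at most $x/n$ grows like $\exp(2\sqrt{2kx/3})$. Equating the two gives $x=3\ln^4n/(32k)$.

We borrow several ideas. The three-phase plan and the gradual exposure of vertex labels come from [5]. The change of variables along a randomly rooted shortest-path tree, and the product law associated with it, are due to Mordant [9]. Lemma 5 is an exact version for exponential costs that retains the tree. Alternating cycles made of tree paths and a few other edges are also used in [2]. Lemma 10 uses a standard block argument for branching random walks, as in [8].

We use two classical facts about the subtour lengths $\ell_1,\dots,\ell_K$. The expected number of subtours of length $\ell$ is $1/\ell$. Also, by [3], whp and uniformly over intervals $I\subseteq[0,1]$,
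$$|\{t:\ln\ell_t/\ln n\in I\}|=(|I|+o(1))\ln n.\tag{1}$$
Hence whp
$$K=(1+o(1))\ln n,\qquad \Phi:=\sum_t\ln(n/\ell_t)=(\tfrac12+o(1))\ln^2n.\tag{2}$$
We use the Chernoff bound in the following form. If $Y_1,\dots,Y_m\in[0,b]$ each have conditional mean at least $\mu$ given the past, then
$$\Pr\Bigl(\sum_iY_i\le m\mu/2\Bigr)\le e^{-m\mu/(8b)}.\tag{3}$$

## 2 Analysis of the Assignment Problem

We work with a matrix $c$ of independent exponential entries of mean $n$. Lemma 6 will show that it can replace $nC$.

Let $\pi$ be optimal for $c$, and set $a(i,j)=c(i,\pi(j))$. By symmetry, $\pi$ is uniform and independent of $a$. The matrix $a$ has density $n!\,n^{-n^2}\exp(-\sum a(i,j)/n)$ on the nonnegative matrices for which the identity is optimal.

Give the arc $i\to j$ the length $a(i,j)-a(j,j)$. There are no negative cycles. Choose a uniformly random root $o$. Let $-u_j$ be the distance from $o$ to $j$, and let $p(j)$ be the predecessor of $j$ on the shortest path, with $p(o)=o$. Put $w_j=u_j-a(j,j)$. The *reduced costs*
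$$r(i,j)=a(i,j)-u_i+w_j$$
are nonnegative, and vanish for $i\in\{j,p(j)\}$.

For a permutation $\gamma$, the assignment $\pi\gamma$ differs from $\pi$ exactly on the support of $\gamma$, and its extra cost is $r(\gamma)=\sum_ir(i,\gamma(i))$. An *exchange* is a permutation with one nontrivial cycle. We identify it with that directed cycle.

Define
$$F(x)=\exp\Bigl(-\frac1n\sum_i(u_i-x)_+\Bigr),\quad U_i=F(u_i),\quad W_j=F(w_j),\quad N(s)=|\{i:U_i>s\}|.$$
For $i\notin\{j,p(j)\}$ let $\xi(i,j)=a(i,j)-(u_i-w_j)_+$. For $j\ne o$ let $\xi(p(j),j)$ be an additional independent exponential of mean $n$. Since $0<(\ln F)'\le1$ below $\max u_i$, for $i\ne j$ we have
$$r(i,j)\le\xi(i,j)\quad\text{if }U_i>W_j,\tag{4}$$
$$r(i,j)\ge\xi(i,j)+(\ln(W_j/U_i))_+\quad\text{if }i\ne p(j).\tag{5}$$

We compare $(U,W,p)$ with the following *free model*. One uniformly chosen $U_i$ equals 1, and the others are independent and uniform on $[0,1]$. Then, independently for each $j$, we choose $W_j$ uniformly from $[0,U_j]$ and $p(j)$ uniformly from $\{i:U_i>W_j\}$.

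**Lemma 5** *The $\xi(i,j)$ are independent exponentials of mean $n$, independent of $(U,W,p)$. The law of $(U,W,p)$ is that of the free model conditioned on an event of probability $1/n$. Whp $|u_i-w_j|\le7\ln^2n$ for all $i,j$.*

**Proof.** Fix the rooted tree $p$. The $2n-1$ entries with $i\in\{j,p(j)\}$ form a spanning tree of $K_{n,n}$ and satisfy $a(i,j)=u_i-w_j$. Replacing them by $(u,w)$, with $u_o=0$, therefore has Jacobian 1.

Up to a null set, the identity is optimal with shortest-path tree $p$ exactly when $w_j<\min(u_j,u_{p(j)})$ for all $j$ and $\xi(i,j)>0$ for all the other entries. Moreover $a(i,j)=(u_i-w_j)_+$ on the tree, and $a(i,j)=(u_i-w_j)_++\xi(i,j)$ off it. So the density factorizes. The $\xi(i,j)$ are as claimed, and $(p,u,w)$ has density
$$\frac{(n-1)!}{n^{2n-1}}\prod_jF(w_j)\,\mathbf 1\{w_j<\min(u_j,u_{p(j)})\}.$$

This expression is invariant under common translations of $u$ and $w$, so we may normalize by $\max u_i=0$ instead. For fixed $u$ we have $F(w_j)\,dw_j=n\,dW_j/N(W_j)$. The increasing order statistics satisfy $U_{(n)}=1$ and
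$$u_{(l+1)}-u_{(l)}=\frac n{n-l}\ln\frac{U_{(l+1)}}{U_{(l)}}.\tag{6}$$
Thus $du=n^{n-1}\,dU/((n-1)!\prod_iU_i)$, and the density becomes
$$\prod_j\frac{\mathbf 1\{W_j<U_j\}}{U_j}\cdot\frac{\mathbf 1\{U_{p(j)}>W_j\}}{N(W_j)}.$$
The free density is the same, with an extra factor $1/n$ for the choice of the index with $U_i=1$. So the true law is $n$ times the free law, restricted to the event that $p$ is a tree with a loop at its root.

In the free model, each of the variables $l\ln(U_{(l+1)}/U_{(l)})$ and $\ln(U_j/W_j)$ is exponential with mean 1. With probability $1-O(n^{-2})$ all are at most $3\ln n$. Then (6) gives $u_{(n)}-u_{(1)}\le(6+o(1))\ln^2n$. Also $u_{(1)}-\min w_j=\ln(U_{(1)}/\min W_j)\le3\ln n$. ∎

Consequently, any event of probability $o(1/n)$ in the free model, with an independent $\xi$ adjoined, has true probability $o(1)$.

Let $G'_k$ be the minimum of $r(\gamma)$ over all $\gamma$ that move at most $k$ points and make $\pi\gamma$ a tour.

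**Lemma 6** *There is a coupling in which whp, for all $k$, we have $\frac14\min(G'_k,n)\le G_k\le G'_k$, and $G_k=G'_k$ whenever $G_k\le\frac12n^{1/4}$.*

**Proof.** Put $t=n^{1/4}$. The laws of $\min(nC(i,j),t)$ and $\min(c(i,j),t)$ have squared Hellinger distance $O(t^3/n^3)$. Over $n^2$ entries this sums to $o(1)$, so the truncated matrices can be coupled to agree whp. Couple the entries above $t$ by
$$nC-t=(n-t)\bigl(1-e^{-(c-t)/n}\bigr).$$
Then $\frac13\min(c,n)\le nC\le c$ entrywise.

Use the potentials $u,w$ of $c$ to form reduced costs $\tilde r$ for $nC$. By Lemma 5, each entry either has $\tilde r=r$, or has $\tilde r>t/2$ and $\frac14\min(r,n)\le\tilde r\le r$. The entries of $\pi$ are of the first kind. Hence $\pi$ is also optimal for $C$, and the claims follow by summing over arcs. ∎

It therefore suffices to prove Theorems 1–4 for $G'_k$, and we drop the prime.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with free probability $1-o(1/n)$,
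$$\sup_{0\le s\le1}|N(s)/n-(1-s)|\le n^{-1/3}.\tag{7}$$
Fix such a $U$, and let $P(j,i)$ be the free conditional probability that $p(j)=i$. By (7), the mean of the values $U_i>s$ is $(1+s)/2+O(n^{-1/6})$, uniformly in $s<1$. Hence
$$\sum_iP(j,i)U_i=\frac12+\frac{U_j}4+O(n^{-1/6}).\tag{8}$$
The definition of the free model also gives
$$P(j,i)\le\frac1{|\{l:U_l\ge U_i\}|}.\tag{9}$$

Let $Q_h(i)=\{i,p(i),\dots,p^{h-1}(i)\}$. Traversed towards $i$, this is a path of reduced cost zero. Call $i$ *$h$-regular* if

- (a) $|Q_h(i)|=h$;
- (b) $\bigl|\sum_{s=0}^{m-1}(W_{p^s(i)}-\frac13)\bigr|\le h^{3/4}$ for every $m\le h$;
- (c) at most $h^7$ vertices $i'$ have $Q_h(i')\cap Q_h(i)\neq\emptyset$.

By (c), each vertex lies on at most $h^7$ paths $Q_h(i)$ with $i$ regular.

**Lemma 7** *Whp, for every $h\le\ln^3n$, all but $O(nh^{-1/2})$ vertices are $h$-regular. The implied constant is absolute.*

**Proof.** Work in the free model, given $U$ satisfying (7). We may assume that $h$ exceeds a large constant. Call $v$ *high* if $U_v>1-h^{-4}$. There are $O(nh^{-4})$ high vertices. By considering whether $W_j>1-h^{-2}$, we see that $p(j)$ is high with probability $O(h^{-2})$. If $v$ is not high, then $P(j,v)\le2h^4/n$ by (9).

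Follow $p$ from a vertex $i$ that is not high. Until it repeats a vertex, this walk is a Markov chain with kernel $P$. With probability $1-O(1/h)$, its first $h$ vertices are distinct and not high. Given such a path, the walk from a vertex off it meets it within $h$ steps with probability at most $2h^6/n$. By Markov's inequality, (c) then fails with probability $O(1/h)$.

By (8), the variable $W_j-\frac13+\frac23(U_{p(j)}-U_j)$ has mean $O(n^{-1/6})$. Along the Markov chain, the sums in (b) are therefore within $O(1)$ of a martingale with bounded increments. Kolmogorov's inequality bounds the probability that one of them exceeds $h^{3/4}$ in absolute value by $O(h^{-1/2})$. So the expected number of irregular vertices is $O(nh^{-1/2})$.

Now change one pair $(W_j,p(j))$. A regular vertex $i$ stays regular unless $Q_h(i)$ meets the new $Q_h(j)$. Indeed, if they are disjoint, then the path of $i$ is unchanged, and any new path that meets it does so before reaching $j$. Thus the number of regular vertices changes by at most $h^8$. By the bounded differences inequality, a deviation of $nh^{-1/2}$ has probability $\exp(-\Omega(n/h^{17}))$. Summing over $h$ and applying Lemma 5 completes the proof. ∎

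Put $L=\{j:W_j\le\frac34\}$ and $R=\{i:U_i>\frac34\}$. Then (4) applies to every arc from $R$ to $L$. For a large constant $h_0$ and all $h_0\le h\le\ln^3n$, whp:

- (R1) At least $n/5$ vertices of $R$ are $h$-regular.
- (R2) If $i$ is $h$-regular, at least $0.55h$ vertices of $Q_h(i)$ lie in $L$. In particular, two consecutive ones do.

Here (R1) follows from (7) and Lemma 7, and (R2) follows from (b). The Chernoff bound in the free model also gives, whp for each fixed $\theta\in(0,\frac34)$:

- (R3) At least $\theta n/5$ vertices $j\in R$ have $W_j<\theta$.

## 3 Analysis of the Traveling Salesman Problem

This section proves Theorems 1–3. Their upper bounds come from the following statement, proved in Sections 3.1–3.3. Their lower bounds are proved in Section 3.4.

**Proposition 8** *Suppose that $k/\ln^2n\to\infty$ and $k\le\ln^4n$. Fix $0<\varepsilon<1/16$ and $\eta>0$. There is a constant $B'$ such that, for large $n$, with probability at least $1-4\eta$,*
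$$G_{\lfloor(1+16\varepsilon)k\rfloor}\le(1+16\varepsilon)\frac{3\ln^4n}{32k}+B'.$$

The construction has three phases.

**Phase 1.** Solve the assignment problem and form the tree $p$.

**Phase 2.** Apply one cheap exchange through each subtour. This leaves at most $2\ln n$ cycles, all long.

**Phase 3.** Merge these cycles by further cheap exchanges.

### 3.1 Phase 1

Condition on $(U,W,p)$ with the properties found in Section 2, and on subtour lengths satisfying (2). Lay out cycles of these lengths on $n$ *positions*. The permutation $\pi$ is obtained by placing the vertices on the positions uniformly at random. This placement is independent of $\xi$, and we reveal it gradually.

Set
$$T=\frac{3\ln^2n}{8k},\qquad\delta=\frac\varepsilon{500},\qquad H=\Bigl\lfloor\frac{3g}{2T}\Bigr\rfloor,$$
where $g=g(\varepsilon)$ is an integer chosen in Lemma 10. Then $T\to0$, $H\to\infty$ and $H=O(\ln^2n)$.

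A path or exchange has *type* $(x,b)$ if it has at most $3x/(2T)$ arcs and reduced cost at most $Tx+b$. Types add under concatenation.

As we proceed we mark vertices as *used*. To *out-scan* a used vertex $i$ is to expose $\xi(i,j)$ for all unused $j$. To *in-scan* a used vertex $j$ is to expose $\xi(i,j)$ for all unused $i$. No vertex is scanned twice in the same direction, and any other exposure involves two used vertices. So every scan exposes fresh variables.

At most $n^{1-\delta/2}$ vertices will ever be used. The estimates below hold conditionally on any history that respects this bound.

Call $i$ *available* if it is $H$-regular and $Q_H(i)$ contains no used vertex. By Lemma 7 and (c), all but $o(n)$ vertices are available at all times. When we mark the path $Q_H(i)$ of an available vertex as used, $i$ becomes a *tip*. It remains a tip until that path is in-scanned.

### 3.2 Phase 2

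To find an exchange through a vertex, we grow paths out of it and paths into it, and join two of them by an arc. The outgoing paths are few and need only a crude estimate. The incoming paths determine the constant. Let $t_1=\lceil3\delta\log_2n\rceil$.

**Lemma 9** *Let $t_0<t_1$ exceed a suitable absolute constant. Let $X\subseteq R$ consist of $2^{t_0}$ used vertices, none of them out-scanned. With probability at least $1-\exp(-2^{t_0/2})$ we can find $2^{t_1}$ newly used, unscanned vertices of $R$, each reached from $X$ by a path of type $(100t_1,100/t_0^2)$. Apart from its first vertex, each path consists of newly used vertices. At most $n^{3\delta+o(1)}$ vertices are newly used.*

**Proof.** We build sets $X_t\subseteq R$ of size $2^t$, starting from $X_{t_0}=X$. At step $t$ put $h=\min(t^3,\lceil1/T\rceil)$. For $j\in L$ let
$$A(j)=\{i\in R:\ i\text{ is }h\text{-regular and }j\in Q_h(i)\}.$$
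Let $\Gamma(j)$ consist of $j$ and the tree paths from $j$ to the members of $A(j)$. By (c), $|A(j)|\le h^7$ and $|\Gamma(j)|\le h^8$, and each vertex belongs to at most $h^8+1$ of the sets $\Gamma(j)$. By (R1) and (R2), $\sum_j|A(j)|\ge nh/10$. Call $j$ *open* if $\Gamma(j)$ contains no used vertex. The sum over open $j$ is then always at least $nh/11$.

Out-scan the vertices $i\in X_t$ in turn, and for each take the open $j$ that minimizes $\xi(i,j)$. If $\xi(i,j)\le100/h$, mark $\Gamma(j)$ as used and add $A(j)$ to $X_{t+1}$. Each open $j$ is selected with probability at least
$$\frac1n\int_0^{100/h}e^{-x}\,dx\ge\frac{50}{hn}.$$
So each $i$ contributes at least 4 vertices in conditional expectation, and never more than $t^{21}$. By (3), we obtain at least $2^{t+1}$ vertices except with probability $\exp(-2^{t-1}/t^{21})$. Discard any surplus.

The failure probabilities sum to at most $\exp(-2^{t_0/2})$. Step $t$ adds at most $2/T$ arcs to a path, and at most $100T+100/t^3$ to its cost. Summing over $t$ gives the stated type. ∎

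**Lemma 10** *For a suitable $g=g(\varepsilon)$ the following holds. Let $S$ be a nonempty set of at most $n^{1-4\delta}$ tips. With probability $1-\exp(-\Omega(\ln^{1/3}n))$ we can find at least $n^{1-\delta}$ new tips, each with a path to some $v\in S$ of type*
$$\bigl((\tfrac12+\varepsilon)\ln(n/|S|)+o(\ln n),\ 0\bigr).$$
*This path consists of newly used vertices and vertices of $Q_H(v)$. It meets the set $Q_H(i)$ of its initial tip $i$ only in $i$. At most $n^{1-\delta+o(1)}$ vertices are newly used.*

**Proof.** To *expand* a tip $i$, in-scan the vertices $j_s=p^s(i)$ for $0\le s<H$. An available vertex $i'$ is a *child* through $j_s$ if $U_{i'}>W_{j_s}$ and $\xi(i',j_s)\le gT$. The path $i'\to j_s\to\dots\to j_0=i$ then has $s+1$ arcs and costs at most $\xi(i',j_s)$. Give this child the *displacement*
$$\bigl(\tfrac23T(s+1),\ \xi(i',j_s)/T\bigr)\in[0,g]^2.$$
By (c), the probability that two successful pairs $(i',s)$ have intersecting paths $Q_H(i')$ is $O(H^9/n)$. In that event discard all the children. Otherwise make them tips.

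The pairs $(i',s)$ succeed independently, each with probability $O(T/n)$. By (7) and (b), the expected number of displacements in $[0,x]\times[0,y]$ is
$$(1+o(1))\,yT\sum_{s+1\le3x/(2T)}\bigl(1-W_{j_s}+o(1)\bigr)=xy+o(1).$$
So the displacements converge in law to a Poisson process of unit intensity on $[0,g]^2$, uniformly over histories.

A *round* from a tip consists of $g$ generations of expansions. Its output is the set of tips in generation $g$ whose total displacement lies in $[0,g]^2$. Each of these has a path of type $(g,0)$ to the original tip. We abandon the round, with no output, as soon as it would create more than $b$ tips.

In the limiting branching random walk, without the cap $b$, the mean size of the output is
$$(g^g/g!)^2=e^{2g-O(\ln g)}.$$
Put $\mu=e^{g/(1/2+\varepsilon)}$. Choose $g$ so that this mean exceeds $4\mu$, and then choose $b$ so that the capped mean exceeds $3\mu$. The capped output size is a bounded function of at most $b+1$ point processes, and it is almost surely continuous under the limit law. Hence for large $n$ a round has conditional mean output at least $2\mu$, whatever the history.

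By (3), running a round from each of $m$ tips yields at least $\mu m$ tips, except with probability $e^{-\Omega(m)}$. Repeat until there are at least $n^{1-\delta}$ tips. This takes at most $1+(\frac12+\varepsilon)\ln(n/|S|)/g$ repetitions, and proves the lemma when $|S|\ge\ln^{1/3}n$.

If $|S|$ is smaller, first expand one tip with the threshold $T\sqrt{\ln n}$ in place of $gT$. The expected number of children is $(g+o(1))\sqrt{\ln n}$. So we obtain $\lceil\ln^{1/3}n\rceil$ tips except with probability $\exp(-\Omega(\sqrt{\ln n}))$, and we continue from these. This adds $(\sqrt{\ln n},0)$ to the type. ∎

To *draw* a vertex is to choose it uniformly from those not yet drawn. Drawn vertices will be marked as used.

**Lemma 11** *There is a constant $B=B(\varepsilon,\eta)$ such that, for large $n$ and every $1\le\ell\le n$, there is a procedure with these properties. It draws at most $\min(\ell,n^{1-3\delta})$ vertices and newly uses at most $n^{1-\delta+o(1)}$. With probability at least $1-\eta/\ell-\exp(-\ln^{1/4}n)$, it returns two exchanges whose lengths differ by one. Each avoids all previously used vertices, contains exactly one newly drawn vertex, and has type*
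$$\Bigl((\tfrac12+\varepsilon)\ln\frac n\ell+\varepsilon\ln n,\ \frac B{\ln^2(2\ell)}\Bigr).\tag{10}$$

**Proof.** Let $\ell_0$ be a large constant, and suppose first that $\ell\ge\ell_0$. Put
$$q=\min(\ell,\lfloor n^\delta\rfloor),\qquad s=\max(1,\lfloor\ell n^{-4\delta}\rfloor),$$
and draw $s$ groups of $q$ vertices. Call a drawn vertex $v$ *good* if it was available before these draws and $Q_H(v)$ is disjoint from $Q_H(v')$ for every other newly drawn $v'$. Make the good vertices tips, and mark all drawn vertices as used.

Consider one group. By (3), at least $q/10$ of its vertices lie in $R$ and were available, except with probability $e^{-q/40}$. By (c), the probability that one of its available vertices fails to be good is $O(qH^7sq/n)\le n^{-\delta}$. Apply Lemma 9 to good vertices of the group that lie in $R$, with $t_0=\lfloor\log_2(q/10)\rfloor$.

Altogether, the group fails with probability at most $e^{-\Omega(\sqrt q)}+n^{-\delta}$. By Markov's inequality, at least half the groups succeed, except with twice this probability. For large $\ell_0$ the exceptional probability is at most $\eta/\ell+3n^{-\delta}$.

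The paths from Lemma 9 have $O(\ln^3n)$ arcs. So each successful group contains a tip $v$ from which a set $X(v)$ of $n^{2\delta-o(1)}$ endpoints is reached by paths of one common length. Let $S$ contain one such $v$ from each successful group. Then $s/2\le|S|\le s$. Note also that $100/t_0^2=O(1/\ln^2(2\ell))$, with a constant depending on $\delta$.

If $\ell<\ell_0$, put $\theta=\eta/(4\ell_0)$ and draw a single vertex $v$. With probability $1-\theta-o(1)$ it is available and has $U_v>\theta$. Make it a tip and out-scan it. Choose a constant $t_0$ for which Lemma 9 fails with probability at most $\theta$. By (R3) and (4), there is a constant $B_0$ such that, with probability at least $1-\theta$, we find $2^{t_0}$ unused vertices $j\in R$ with $r(v,j)\le\xi(v,j)\le B_0$. Mark these as used and apply Lemma 9 to them. We obtain $S=\{v\}$ and $X(v)$ as before, at additional cost at most $B_0$. The failure probability is at most $4\theta\le\eta/\ell$.

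In both cases, apply Lemma 10 to $S$. By (R2), the path $Q_H(i)$ of each resulting tip $i$ contains consecutive vertices $j,p(j)\in L$, and neither has been in-scanned. If $i$ leads to $v\in S$ and $x\in X(v)$, then the arc $x\to j$ closes a simple cycle
$$j\to\dots\to i\to\dots\to v\to\dots\to x\to j.$$
Its length is $O(\ln^3n)$ and depends only on $i$. So some length $m$ arises from at least $n^{1+\delta-o(1)}$ distinct pairs $(x,j)$. The corresponding pairs $(x,p(j))$ give length $m+1$.

None of these variables $\xi$ has been exposed. Except with probability $\exp(-n^{\delta-o(1)})$, each of the two families contains a pair with $\xi\le T$. By (4), this gives the two exchanges.

Since $\ln(n/|S|)\le\ln(n/\ell)+4\delta\ln n+2$, the first coordinate of their type is at most
$$100t_1+(\tfrac12+\varepsilon)\bigl(\ln(n/\ell)+4\delta\ln n\bigr)+o(\ln n)\le(\tfrac12+\varepsilon)\ln(n/\ell)+500\,\delta\ln n.$$
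The second coordinate is at most $B/\ln^2(2\ell)$ for suitable $B$. The number of newly used vertices is at most $sn^{3\delta+o(1)}+n^{1-\delta+o(1)}\le n^{1-\delta+o(1)}$. ∎

We apply Lemma 11 to each subtour in turn, with $\ell=\ell_t$. The draws are made by revealing which vertices occupy successive positions of that subtour. Keep one of the two exchanges, call it $\gamma_t$, and call its drawn vertex its *anchor*.

Averaging over the subtour lengths, all these calls succeed with probability at least $1-\eta\sum_\ell\ell^{-2}-o(1)\ge1-2\eta$. Also $\sum_\ell1/(\ell\ln^2(2\ell))<\infty$. So for a suitable constant $B'$, with probability at least $1-\eta$,
$$\sum_tB/\ln^2(2\ell_t)\le B'.\tag{11}$$

By (2) and (10), the $\gamma_t$ have at most $2k\le2\ln^4n$ vertices in total. There are only $O(n^{1-3\delta}\ln n)$ draws, so whp no draw falls on an exchange that has already been completed. Let $D$ be the set of their vertices other than the anchors. The vertices of $D$ then occupy uniformly random unrevealed positions. Reveal these positions, and put
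$$\rho=\pi\gamma_1\cdots\gamma_K,\qquad n_0=n/\ln^{10}n.$$

**Lemma 12** *Given that the construction has succeeded so far, whp $\rho$ has at most $2\ln n$ cycles, each of length at least $n_0$.*

**Proof.** Write $\gamma=\gamma_1\cdots\gamma_K$. Delete the arcs of $\pi$ that leave the support of $\gamma$. Every subtour is cut, and what remains is one path $I(v)$ for each $v$ in the support. It runs from $\pi(v)$ to the next support vertex. In $\rho$, the path that ends at $v$ is followed by $I(\gamma(v))$.

Except with probability $O(\ln^8n\cdot n_0/n)=o(1)$, no vertex of $D$ lies on a subtour of length at most $n_0$, or within distance $n_0$ of another support vertex. Then $I(v)$ has at least $n_0$ vertices, unless $v$ is an anchor and is the only support vertex on its subtour. In that case $I(v)$ ends at $v$ and is followed by $I(\gamma(v))$, which is long because $\gamma(v)\in D$. This proves the bound on the lengths.

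To count cycles, condition on the set of positions occupied by $D$. Reveal the position of each vertex in order along $\gamma_1,\gamma_2,\dots$, starting from the anchors, and add the arcs $v\to\pi(\gamma(v))$ as they become known. When $s$ positions remain, at most one of the $s$ choices closes a cycle. The $K$ arcs for which $\gamma(v)$ is an anchor close at most one cycle each. The other arcs close at most $\sum_{s\le|D|}1/s=O(\ln\ln n)$ cycles in expectation. Markov's inequality and (2) finish the proof. ∎

### 3.3 Phase 3

Apply Lemma 11 another $J=\lceil\ln^{27}n\rceil$ times, with $\ell=n$. This time the draws use independent randomness and reveal no positions. Whp all the calls succeed. The total number of used vertices is at most $(K+J)n^{1-\delta+o(1)}\le n^{1-\delta/2}$, as promised.

We now have $J$ pairs of exchanges of type $(\varepsilon\ln n,B/\ln^2n)$. Different pairs are disjoint from each other and from the $\gamma_t$, and the positions of their vertices are unrevealed.

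While $\rho$ is not a tour, take the next pair, choose one member $\gamma$ by a fair coin, and reveal its positions. Suppose that it meets $\tau$ cycles of $\rho$. If $\tau\ge2$ and $\rho\gamma$ joins these cycles into one, we *accept* $\gamma$ and replace $\rho$ by $\rho\gamma$. Cycles only merge, so each always has at least $n_0/2$ unrevealed positions.

We claim that each trial is accepted with conditional probability at least $\ln^{-25}n$. Let the two lengths be $m$ and $m+1$, where $2\le m\le\ln^4n$, and put $\beta=n_0/(2n)$. A set of $m$ random unrevealed positions has $\tau\ge2$ with probability at least $\beta$. One further position leaves $\tau$ unchanged with probability at least $\beta$. Hence, with probability at least $\beta^2/4$, the chosen exchange has $\tau\ge2$ and length congruent to $\tau$ modulo 2.

Given its set of positions, $\gamma$ is a uniformly random cyclic permutation of that set. Reveal it one arc at a time, as in Lemma 12. When $s$ choices remain, at most one closes a cycle of $\rho\gamma$. So with probability at least $\prod_{s=2}^m(1-1/s)=1/m$, no cycle closes before the last two arcs. The $\tau$ cycles are then replaced by at most two. Comparing the signs of $\rho$ and $\rho\gamma$ shows that the new number is odd, so it is one. Since $\beta^2/(4m)\ge\ln^{-25}n$, the claim follows.

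Fewer than $2\ln n$ acceptances are needed, so by (3) the $J$ trials produce a tour whp.

All the exchanges applied are disjoint. By (2), (10) and (11), their types sum to at most
$$\bigl((\tfrac12+\varepsilon)\Phi+(K+2\ln n)\varepsilon\ln n,\ B'+o(1)\bigr).$$
The first coordinate is at most $\frac14(1+16\varepsilon)\ln^2n$. By the choice of $T$, the tour changes at most $(1+16\varepsilon)k$ edges, at extra cost at most $(1+16\varepsilon)\,3\ln^4n/(32k)+B'+o(1)$. Enlarging $B'$ proves Proposition 8. ∎

For the upper bound in Theorem 1, apply the proposition with $\lfloor k/(1+16\varepsilon)\rfloor$ in place of $k$. Here $B'=o(\ln^4n/k)$, and $\varepsilon$ and $\eta$ are arbitrary.

If $k\ge\alpha\ln^4n$ for a constant $0<\alpha\le1$, apply it with $\lfloor\frac12\alpha\ln^4n\rfloor$ in place of $k$. Since $G_k$ is nonincreasing in $k$, this proves the "if" part of Theorem 2.

### 3.4 Proof of the lower bounds

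In this section $T=T(n)>0$ is arbitrary.

**Lemma 13** *Let $1\le k\le\ln^4n$. Whp*
$$G_k\ge T\bigl((\tfrac12-o(1))\ln^2n-k\ln\lambda\bigr),$$
*where $\lambda=1+T$. If $T\to0$, the same holds with $\lambda=1+(\frac23+o(1))T$.*

**Proof.** Let $r_0(i,j)$ be 0 if $i=p(j)$, and the right side of (5) otherwise. Then $r\ge r_0$. Work in the free model, given $U$ satisfying (7). The columns of $r_0$ are independent, and
$$\mathbf E\,e^{-r_0(i,j)/T}\le M(j,i):=P(j,i)+\frac Tn\,\mathbf E\min\{1,(U_i/W_j)^{1/T}\}.$$
The row sums of $M$ are at most $1+T$.

If $T\to0$, then (7) gives, uniformly,
$$\frac1n\sum_i\min\{1,(U_i/W_j)^{1/T}\}\le1-W_j+o(1),$$
because each term with $U_i<W_j-\sqrt T$ is at most $e^{-1/\sqrt T}$. Put $f_i=1-\frac23TU_i$. By (8) and $\mathbf EW_j=U_j/2$,
$$(Mf)_j\le1-\frac{2T}3\Bigl(\frac12+\frac{U_j}4\Bigr)+T\Bigl(1-\frac{U_j}2\Bigr)+o(T)=f_j+\Bigl(\frac23+o(1)\Bigr)T.$$
So $Mf\le\lambda f$ for some $\lambda=1+(\frac23+o(1))T$. For either choice of $\lambda$, the row sums of $M^m$ are at most $2\lambda^m$.

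By (9), $\sum_i\max_jM(j,i)\le T+1+\ln n$. Therefore
$$\operatorname{tr}M^m\le2\lambda^{m-1}(T+1+\ln n)\le4\lambda^m\ln n.$$
Let $Z=\sum_\gamma e^{-r_0(\gamma)/T}$, summed over all permutations that move at most $k$ points. Here $r_0(\gamma)$ counts only the moved points. Decomposing $\gamma$ into cycles, we get
$$\mathbf EZ\le\lambda^k\exp\Bigl(\sum_{m=2}^k\frac{\operatorname{tr}M^m}{m\lambda^m}\Bigr)\le\lambda^ke^{4\ln n\ln k}.$$
By Markov's inequality and Lemma 5, whp $Z\le n^2\lambda^ke^{4\ln n\ln k}$ in the true model.

Now condition on $r$, $r_0$ and subtour lengths satisfying (2). If $\pi\gamma$ is a tour, then the support of $\gamma$ meets every subtour. For a fixed set of at most $k$ vertices, this has probability at most
$$\frac{k^K\prod_t\ell_t}{n(n-1)\cdots(n-K+1)}\le(2k)^Ke^{-\Phi}.$$
At most $e^{x/T}Z$ of the permutations have $r(\gamma)\le x$. So the conditional probability that $G_k\le x$ is at most
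$$\exp\bigl(x/T+k\ln\lambda-\Phi+O(\ln n\ln\ln n)\bigr).$$
The lemma follows from (2). ∎

For the lower bound in Theorem 1, take $T=3\ln^2n/(8k)\to0$. Then $k\ln\lambda=(\frac14+o(1))\ln^2n$, so $G_k\ge(\frac3{32}-o(1))\ln^4n/k$.

For Theorem 3, take $T=\ln^2n/(4k)$ and use $\ln(1+T)\le T$.

Finally, Theorem 3 shows that $G_k\to\infty$ in probability along any subsequence with $k=o(\ln^4n)$. This proves the "only if" part of Theorem 2. ∎

## 4 Tours with few changes

We recall the remaining theorem and prove it.

**Theorem 4** *If $\liminf k/\ln n>1$ and $k=o(\ln^2n/\ln\ln n)$, then whp $\ln G_k=(1+o(1))\ln^2n/(2k)$.*

**Proof.** Fix a small $\varepsilon>0$. Lemma 13 with $1+T=\exp((1-\varepsilon)\ln^2n/(2k))$ gives $G_k\ge T$ whp. This proves the lower bound.

For the upper bound put $y=(1+\varepsilon)\ln n/(2k)$. For small $\varepsilon$ we have $y\le\frac12$, and $n^{\varepsilon y}$ grows faster than every power of $\ln n$. Call an arc *cheap* if $\xi(i,j)\le2n^{(1+\varepsilon)y}$. Arcs are cheap independently of each other and of $\pi$, each with probability at least $n^{(1+\varepsilon)y-1}$. By Lemma 5, whp every cheap arc has reduced cost at most $3n^{(1+\varepsilon)y}$.

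It suffices to find an exchange $\gamma$ of at most $k$ cheap arcs for which $\pi\gamma$ is a tour, since then $\ln G_k\le((1+\varepsilon)^2+o(1))\ln^2n/(2k)$.

Condition on $\pi$ satisfying (1). In the longest subtour choose $k$ disjoint intervals, each of size at least $n/\ln^4n$. Call them *spacers*, and give them *exponent* 1. Give every other subtour the exponent $\ln\ell/\ln n$, where $\ell$ is its length.

We shall list sets $V_0,V_1,\dots,V_m$. The set $V_0$ is a single vertex of the first spacer. The other sets are further spacers, taken in their order along the longest subtour, and all the other subtours, each taken once. Let $x_t$ be the exponent of $V_t$, and define
$$d_0=1-y,\qquad d_t=(d_{t-1}+1-y-x_t)_+.$$
Call the list *feasible* if $x_t\ge d_{t-1}$ for all $t\ge1$, and $d_m=0$.

*A feasible list whp carries a cheap cycle.* Let $R_0=V_0$, and let $R_t$ be the set of vertices of $V_t$ that receive a cheap arc from $R_{t-1}$. We show by induction that
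$$|R_t|\ge n^{1-y-d_t}/\ln^4n.$$
Given this for $t-1$, the vertices of $V_t$ are reached independently, each with probability at least $1-\exp(-n^{\varepsilon y-d_{t-1}}/\ln^4n)$.

If $d_{t-1}\le\varepsilon y/2$, then all of $V_t$ is reached, except with probability $o(1/n)$. Otherwise each vertex is reached with probability at least $n^{\varepsilon y/3-d_{t-1}}$. Since $x_t\ge d_{t-1}$, the bound (3) then gives $|R_t|\ge n^{x_t-d_{t-1}}$, again except with probability $o(1/n)$. Both cases continue the induction, because $x_t-d_{t-1}\ge1-y-d_t$.

As $d_m=0$, the first case also gives a cheap arc from $R_m$ to $V_0$. We obtain a cheap exchange $\gamma$ that visits $V_0,\dots,V_m$ in order.

Let $z_1,\dots,z_q$ be its vertices on the longest subtour. Starting from $z_i$, the permutation $\pi\gamma$ runs through all the subtours listed between $z_i$ and $z_{i+1}$, and then follows $\pi$ from $\pi(z_{i+1})$ to $z_{i+2}$. So $\pi\gamma$ is a tour if $q$ is odd. We can ensure this by appending one spacer to the list beforehand, which preserves feasibility.

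*There is a feasible list with $m+2\le k$.* Define the *waste* at step $t$ to be $d_t-(d_{t-1}+1-y-x_t)$. It lies in $[0,y]$, and vanishes unless $d_t=0$. Summing over $t$ gives
$$my\le\Phi/\ln n+1+\text{total waste}.$$
If the total waste is $o(\ln n)$, then $m\le(1+o(1))k/(1+\varepsilon)$, as required.

A spacer may be added at any time, and it lowers $d$ by $y$ or to zero. We list the subtours in three stages.

First take those with exponent $x\in[y,1-y]$. Before each, add spacers until $d<y$. These steps are feasible and have no waste. Afterwards add spacers until $d=0$.

Next consider a subtour with exponent $x<y$. Add it when $d=0$, and then add spacers until $d<y$. There is no waste, and now $d=\phi(x):=(1-x)\bmod y$. Suppose that another subtour has exponent $x'>1-y$, with $x'-(1-y)\ge\phi(x)$. Adding it is feasible and returns $d$ to zero, with waste $x'-(1-y)-\phi(x)$.

The map $\phi$ is a reflection of $[0,y)$ modulo $y$. By (1), every interval $I\subseteq[0,y)$ therefore contains $(|I|+o(1))\ln n$ of the values $\phi(x)$, and likewise of the values $x'-(1-y)$. Divide $[0,y)$ into equal bins, whose number tends to infinity sufficiently slowly. Pair the values $\phi(x)$ in each bin with values $x'-(1-y)$ in the next bin. This pairs all but $o(\ln n)$ of the remaining subtours, with waste $o(1)$ per pair. List these pairs.

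Finally, add each unpaired subtour when $d=0$, followed by spacers until $d=0$ again. Each wastes at most $y$. The total waste is $o(\ln n)$, which completes the proof. ∎
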